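# The Cost of Pooling Sharp Sensitivity Bounds across Strata in the Test-Negative Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Kundu, Ding, Wang and Li derived sharp bounds on the causal odds ratio within each covariate stratum of an imperfect test-negative design. We ask how closely any valid analysis can approach these bounds with $K$ strata of $m$ units each and no model linking the strata. We measure this by the smallest gap, between the log sharp bounds and a null value, that can be detected when it is present in every stratum and the cell probabilities are bounded below by a small constant. Under a perfect design, a gap of order $(mK)^{-1/2}$ is detectable. When a fraction $\delta\in(0,1/2)$ of the tested units may be arbitrarily confounded, and $m$ grows faster than $\sqrt{\log K}$, we show that the smallest detectable gap is
$$m^{-1/2}\exp\Big\{-(1+o(1))\sqrt{\pi^3\log K/(16G)}\Big\},$$
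where $G$ is Catalan's constant. The gain from pooling is thus smaller than every power of $K$, although it exceeds the gain from simultaneous stratum-specific confidence sets. If the confounding strength is also bounded by some $\Gamma>1$, the same lower bound holds, and it is attainable up to the constant in the exponent.

## 1. Introduction

Test-negative studies of vaccines are commonly stratified by site, calendar time and age. If the design removes all unmeasured confounding, fine stratification is harmless to the rate of convergence: the estimator of Mantel and Haenszel (1959) is root-$n$ consistent for a common odds ratio even when each stratum is small (Breslow 1981).

Kundu et al. (2024) allow the design to be imperfect. In their model, at most a fraction $\delta$ of the tested units have a different level of an unmeasured confounder, which changes each cell probability by a factor of at most $\Gamma$. They obtain closed-form sharp bounds on the causal odds ratio, and they stress that these bounds depend on the entire $2\times2$ table. For inference, they either treat the strata one at a time with a multiplicity correction, or fit a parametric model to the tables.

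Sharp bounds cannot be narrowed, but the inference might be improved. In particular, one might hope for a Mantel–Haenszel analogue that pools the strata and reaches the sharp bounds at the usual rate.

In this paper, we show that no such method exists, and we determine what can be achieved instead. Suppose that the sharp bound in every stratum excludes a null value by at least $\varepsilon$ on the log scale. For $0<\delta<1/2$, $\Gamma=\infty$, $m/\sqrt{\log K}\to\infty$, and a small positive floor on the cell probabilities, our results compare as follows.

| Analysis | Detectable gap $\varepsilon$ |
|---|---|
| One stratum at a time | no smaller in order than $m^{-1/2}(\log K)^{-1/2}$ |
| Best valid analysis | $m^{-1/2}\exp\{-(1.4545\ldots+o(1))\sqrt{\log K}\}$ |
| For comparison, a perfect design ($\delta=0$) | at most of order $m^{-1/2}K^{-1/2}$ |

The obstacle is a corner in the sharp bound. In this model, the corner lies where vaccine coverage equals test positivity, a crossing that can occur during a vaccine rollout. A finite $\Gamma$ produces another corner and obeys the same lower bound.

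Our problem is closely related to the sign representation of an intersection of two halfspaces by a polynomial, studied since Minsky and Papert (1969). Beigel et al. (1995) used the rational functions of Newman (1964) to achieve logarithmic degree for two majorities, and Sherstov (2013) proved this order optimal. Klivans and Servedio (2008) and Diakonikolas et al. (2025) gave related quasi-polynomial bounds for learning with a margin. These works point to the order $\sqrt{\log K}$ in our exponent, but they do not determine its constant. We obtain the constant by combining an inequality of Passare and Rullgård (2004) with a Monge–Ampère boundary value problem, and by constructing polynomials that match its solution. The use of two mixtures for a lower bound follows the literature on nonsmooth functionals (Lepski et al. 1999; Cai and Low 2011).

Section 2 sets up the problem, and Section 3 gives two benchmarks. Sections 4 and 5 present the lower and upper bounds. Section 6 gives a numerical example, and Section 7 concludes. All proofs are in the supplementary material.

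## 2. Framework, notation, and assumptions

### 2.1. The sensitivity model and its sharp bounds

Let $Z$ be vaccination, $Y$ infection, $T$ inclusion in the study, and $U$ an unmeasured confounder, all binary. Let $C\in\{1,\dots,K\}$ be the stratum. With potential outcomes $Y(1)$ and $Y(0)$, the estimand $\mathrm{COR}_{0c}$ is the odds of $Y(1)=1$ divided by the odds of $Y(0)=1$, both given $U=0$ and $C=c$. Vaccine effectiveness is $1-\mathrm{COR}_{0c}$.

A *table* is a probability vector $q=(q_{11},q_{10},q_{01},q_{00})$, and its odds ratio is $\mathrm{OR}(q)=q_{11}q_{00}/(q_{10}q_{01})$. Let $q_c$ be the table of $(Z,Y)$ given $C=c$ and $T=1$. Let $p_c$ and $p'_c$ be the tables given, in addition, $U=0$ and $U=1$. All three are assumed to have positive entries. The symbol $\pi$ always denotes $3.14159\ldots$.

**Assumption 1.** $Z\perp Y(z)\mid U,C$ for $z=0,1$, and $Z\perp T\mid Y,U,C$.

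**Assumption 2.** For every $c$, we have $\mathbb P(U=1\mid C=c,T=1)\le\delta$, and $\Gamma^{-1}p_c\le p_c'\le\Gamma p_c$ entrywise. Here $0\le\delta<1$ and $1<\Gamma\le\infty$.

Kundu et al. (2024, Lemmas A1 and A2) show that $\mathrm{COR}_{0c}=\mathrm{OR}(p_c)$ under Assumption 1, and that this assumption permits every decomposition of $q_c$ into a mixture of two tables. Assumption 2 places $p_c$ in the polytope $\mathcal P(q_c)$, where
$$\mathcal P(q)=\{\text{tables } p:\ \ell q\le p\le uq\},\qquad \ell=\frac1{1-\delta+\delta\Gamma},\quad u=\frac1{1-\delta+\delta/\Gamma}.$$
The sharp upper bound is $\overline{\mathrm{COR}}(q)=\sup_{p\in\mathcal P(q)}\mathrm{OR}(p)$, with the supremum over positive tables. Their Theorem 3 evaluates it. For $\Gamma=\infty$, their Theorem 1 gives
$$\overline{\mathrm{COR}}(q)=\frac{q_{11}q_{00}}{\min\{(q_{10}-\delta)_+\,q_{01},\ q_{10}\,(q_{01}-\delta)_+\}}.\tag{1}$$

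When $\delta>0$, each $p$ with $\ell q<p<uq$ is feasible, with $p'=\{q-(1-\delta)p\}/\delta$. These $p$ form a convex set that contains $q$ and is dense in $\mathcal P(q)$. Therefore,
$$\mathrm{COR}_{0c}=\theta\ \text{ is compatible with }q_c=q\ \text{ whenever }\ \mathrm{OR}(q)\le\theta<\overline{\mathrm{COR}}(q).\tag{2}$$

### 2.2. Stratified sampling and the detectable gap

**Assumption 3.** We observe $m$ independent draws of $(Z,Y)$ from each $q_c$, independently across strata.

Assumptions 1–3 are in force throughout. Fix $\theta>0$, $\kappa>0$ and $\alpha\in(0,1/2)$. Consider
$$H_0:\ \mathrm{COR}_{0c}\ge\theta\ \text{ for all }c,$$
$$H_1(\varepsilon):\ \overline{\mathrm{COR}}(q_c)\le\theta e^{-\varepsilon}\ \text{ and all entries of } q_c \text{ are at least }\kappa,\ \text{ for all }c.$$
For $\theta=1$, the null says that the vaccine protects in no stratum. The alternative is favorable to the analyst, because knowing the table of any single stratum would refute the null.

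The *detectable gap* $\varepsilon^*(K,m)$ is the infimum of those $\varepsilon>0$ for which some test has level $\alpha$ under $H_0$ and power at least $1-\alpha$ throughout $H_1(\varepsilon)$. In all limits, $K\to\infty$, $m$ may depend on $K$, and $(\delta,\Gamma,\theta,\kappa,\alpha)$ is fixed.

The lower bounds use one more condition.

**Assumption 4.** Either $\Gamma=\infty$ and $0<\delta<1/2$, or $\Gamma<\infty$ and $0<\delta<1$. Moreover, $\kappa\le\kappa_0$, where $\kappa_0=\kappa_0(\delta,\Gamma,\theta)>0$ is given by Lemma A1.

For $\Gamma=\infty$ and $\delta\ge1/2$, the bound (1) is always infinite, so the restriction on $\delta$ loses nothing.

## 3. Two benchmarks

For $\Gamma=\infty$, formula (1) shows that $\overline{\mathrm{COR}}(q)<\theta$ exactly when both
$$f_1(q)=\theta(q_{10}-\delta)q_{01}-q_{11}q_{00}\quad\text{and}\quad f_2(q)=\theta q_{10}(q_{01}-\delta)-q_{11}q_{00}\tag{3}$$
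are positive. Their difference is $\theta\delta(q_{10}-q_{01})$, and $q_{10}-q_{01}$ equals vaccine coverage minus test positivity.

Call a test *stratumwise* if it rejects when at least one of $K$ separate tests rejects, where the $c$th test uses only stratum $c$ and has level $1-(1-\alpha)^{1/K}$ for $\mathrm{COR}_{0c}\ge\theta$. The simultaneous confidence sets that Kundu et al. (2024) propose for discrete covariates give such a test when they have their nominal coverage.

**Proposition 1.**

(i) Let $\Gamma=\infty$ and $m\ge2$. Suppose that $\delta=0$, or that the order of $q_{10}$ and $q_{01}$ is known in each stratum under both hypotheses. Then the detectable gap is $O\{(mK)^{-1/2}\}$.

(ii) Under Assumption 4, if $\varepsilon\sqrt{m\log K}\to0$, then the worst-case power of every stratumwise test over $H_1(\varepsilon)$ is at most $\alpha+o(1)$.

From Proposition 1(i), allowing for confounding does not by itself prevent efficient pooling. Any loss of rate must come from not knowing which expression in (3) is the smaller one.

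## 4. A lower bound for every valid analysis

Let $G=\sum_{j\ge0}(-1)^j(2j+1)^{-2}=0.9159\ldots$, and define
$$\gamma=\frac{8G}{\pi^3},\qquad \beta=\frac1{\sqrt{2\gamma}}=\sqrt{\frac{\pi^3}{16G}}=1.4545\ldots.$$

**Theorem 1.** Suppose that Assumption 4 holds. Fix $\eta>0$, let $m\ge1$ depend on $K$ in any way, and set
$$\varepsilon_K=m^{-1/2}\exp\{-(\beta+\eta)\sqrt{\log K}\}.$$
Consider any test that has level $\alpha$ whenever $\mathrm{COR}_{0c}=\theta$ for all $c$. Its worst-case power over $H_1(\varepsilon_K)$ is at most $\alpha+o(1)$. Consequently,
$$\varepsilon^*(K,m)\ge m^{-1/2}\exp\{-(\beta+o(1))\sqrt{\log K}\}.$$
When $\Gamma=\infty$, this remains true if both hypotheses require all the $\mathrm{OR}(q_c)$ to equal a suitable known constant.

Theorem 1 needs validity only under a common causal effect, so assuming such an effect does not remove the difficulty. Its last statement shows that the difficulty can arise entirely from the dependence of the sharp bound on the margins of the table.

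**Remark 1.** Let $\hat\theta$ be a valid $1-\alpha$ upper confidence limit for a common causal odds ratio, or for a weighted average of the $\mathrm{COR}_{0c}$. Apply Theorem 1 to the test that rejects when $\hat\theta<\theta$. It follows that there are tables for which
$$\hat\theta\ge e^{\varepsilon_K}\max_c\overline{\mathrm{COR}}(q_c)$$
with probability at least $1-\alpha-o(1)$. The confidence limit thus fails to reach even the weakest of the $K$ sharp bounds.

We now explain the origin of the constant. Near a corner, the mean of a statistic from one stratum is an analytic function of two local coordinates. To separate the hypotheses, it must have one sign on one quadrant and the opposite sign on the other three. This forces a complex zero at every pair of scales between $\varepsilon$ and $m^{-1/2}$.

These zeros make the standardized mean at most $\exp\{-(\gamma+o(1))L^2\}$ at the smallest scale, where $L=\log\{1/(\varepsilon\sqrt m)\}$. The number $\gamma$ is the depth of the convex function on $[-1,1]^2$ that vanishes on the boundary and has Hessian determinant $\pi^{-2}$. Detecting a mean this small requires about $\exp(2\gamma L^2)$ strata.

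## 5. Tests that approach the lower bound

### 5.1. Unrestricted confounding strength

**Theorem 2.** Suppose that Assumption 4 holds with $\Gamma=\infty$, and that $m/\sqrt{\log K}\to\infty$. Then
$$\varepsilon^*(K,m)=m^{-1/2}\exp\{-(\beta+o(1))\sqrt{\log K}\}.$$

From Theorem 2, shrinking the gap from $m^{-1/2}$ to $m^{-1/2}/R$ takes
$$K=\exp\{(16G/\pi^3+o(1))\log^2R\}$$
strata, provided that $m/\log R\to\infty$. Under a perfect design, $O(R^2)$ strata suffice.

The test behind Theorem 2 adds one bounded score from each stratum, and its level is guaranteed in finite samples. The score has nonpositive mean at every null table, so the test never has to decide on which side of the corner a stratum lies.

### 5.2. Bounded confounding strength

**Theorem 3.** Suppose that Assumption 4 holds with $\Gamma<\infty$, and that $m/\sqrt{\log K}\to\infty$. There is a constant $\beta'>0$ such that, for all large $K$,
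$$\exp\{-(\beta+o(1))\sqrt{\log K}\}\ \le\ \sqrt m\,\varepsilon^*(K,m)\ \le\ \exp\{-\beta'\sqrt{\log K}\}.$$

For finite $\Gamma$, the sharp bound has more than two smooth pieces, and we do not determine the best constant. In both models, Proposition 1(ii) shows that pooling improves on a stratumwise analysis by more than any power of $\log K$.

## 6. Illustration

Theorems 2 and 3 let the strata grow slowly. The following example shows what can happen when they do not grow.

Take $m=2$, $\delta=0.1$, $\Gamma=\infty$ and $\theta=1$. Set $q_{11}=0.0005$, and draw $(q_{10},q_{01})$ independently for each stratum from one of two populations.

| Population | $(q_{10},q_{01})$ | Probability | $\overline{\mathrm{COR}}(q)$ |
|---|---|---|---|
| I | $(0.025,0.025)$ | $1/3$ | $\infty$ |
| I | $(0.325,0.1)$ or $(0.1,0.325)$ | $1/3$ each | $\infty$ |
| II | $(0.125,0.125)$ | $25/27$ | $0.1199$ |
| II | $(0.8,0.125)$ or $(0.125,0.8)$ | $1/27$ each | $0.0019$ |

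Every table in population I has $\mathrm{OR}(q)<1$. By (2), this population can arise from a vaccine with zero effectiveness in every stratum. In population II, the sharp bound certifies effectiveness above 88% in every stratum.

Now put $x=(q_{10}-0.1)/0.025$ and $y=(q_{01}-0.1)/0.025$. Both populations have
$$\mathbb Ex=\mathbb Ey=2,\qquad \mathbb Ex^2=\mathbb Ey^2=30,\qquad \mathbb Exy=3.$$
The table is affine in $(x,y)$, so these moments determine the joint law of two units from one stratum. The data therefore have exactly the same distribution in both populations, for every $K$. No valid test has power above $\alpha$ against population II.

## 7. Conclusion

We quantified how far inference for the closed-form bounds of Kundu et al. (2024) can be improved by pooling strata without a model for their tables. When $m/\sqrt{\log K}\to\infty$, the best gain is exponential in $\sqrt{\log K}$. We found the exact constant when only the confounded fraction is bounded.

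The rates are worst-case and asymptotic. Their leading term separates from the parametric rate only when $K$ is in the thousands, and the tests are built to establish the rate and are not tuned for practice. The exact constant for finite $\Gamma$ remains open. So does the rate under the additional restriction on effect heterogeneity in Theorem 5 of Kundu et al. (2024).

## References

Beigel, R., Reingold, N. and Spielman, D. (1995). PP is closed under intersection. *J. Comput. System Sci.* 50, 191–202.

Breslow, N. (1981). Odds ratio estimators when the data are sparse. *Biometrika* 68, 73–84.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39, 1012–1041.

Cohn, H., Kenyon, R. and Propp, J. (2001). A variational principle for domino tilings. *J. Amer. Math. Soc.* 14, 297–346.

Diakonikolas, I., Ma, M., Ren, L. and Tzamos, C. (2025). Learning intersections of two margin halfspaces under factorizable distributions. arXiv:2511.09832.

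Gutiérrez, C. E. (2001). *The Monge–Ampère Equation*. Birkhäuser.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49, 263–265.

Kenyon, R., Okounkov, A. and Sheffield, S. (2006). Dimers and amoebae. *Ann. of Math.* 163, 1019–1056.

Klivans, A. R. and Servedio, R. A. (2008). Learning intersections of halfspaces with a margin. *J. Comput. System Sci.* 74, 35–48.

Kundu, S., Ding, P., Wang, J. and Li, X. (2024). Sensitivity analysis for the test-negative design. arXiv:2406.06980.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 221–253.

Mantel, N. and Haenszel, W. (1959). Statistical aspects of the analysis of data from retrospective studies of disease. *J. Natl. Cancer Inst.* 22, 719–748.

Mikhalkin, G. and Rullgård, H. (2001). Amoebas of maximal area. *Int. Math. Res. Not.* 2001, 441–451.

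Minsky, M. and Papert, S. (1969). *Perceptrons*. MIT Press.

Newman, D. J. (1964). Rational approximation to $|x|$. *Michigan Math. J.* 11, 11–14.

Passare, M. and Rullgård, H. (2004). Amoebas, Monge–Ampère measures, and triangulations of the Newton polytope. *Duke Math. J.* 121, 481–507.

Sherstov, A. A. (2013). The intersection of two halfspaces has high threshold degree. *SIAM J. Comput.* 42, 2329–2374.

# Supplementary Material

## A1. Two useful lemmas

The first lemma gives local coordinates at a corner of the sharp bound.

**Lemma A1.** Let $(\delta,\Gamma)$ be as in Assumption 4, and let $\theta>0$. There are $\kappa_0>0$, a sign $\varsigma\in\{-1,1\}$, and a real-analytic family of tables $q(x,y)$, defined near $(0,0)$ and with entries at least $\kappa_0$, such that
$$\mathrm{OR}\{q(x,y)\}<\theta,\qquad \log\frac{\theta}{\overline{\mathrm{COR}}\{q(x,y)\}}=\varsigma\min(x,y).$$
If $\Gamma=\infty$, then $\mathrm{OR}\{q(x,y)\}$ is constant.

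*Proof.* First let $\Gamma=\infty$. Choose $t\in(\delta,1/2)$ so close to $\delta$ that $4\theta t(t-\delta)<(1-2t)^2$, and put $\omega=\theta(1-\delta/t)<\theta$. For $(q_{10},q_{01})$ near $(t,t)$, the equation
$$z^2-(1-q_{10}-q_{01})z+\omega q_{10}q_{01}=0$$
has two distinct positive roots. Take them as $q_{11}<q_{00}$. The resulting table is analytic in $(q_{10},q_{01})$ and has odds ratio $\omega$. By (1), the claim holds with $\varsigma=1$ in the coordinates
$$x=\log\{\theta(1-\delta/q_{10})/\omega\},\qquad y=\log\{\theta(1-\delta/q_{01})/\omega\}.$$

Next let $\Gamma<\infty$, so that $0<\ell<1<u$. Put
$$s(q)=1-u(q_{11}+q_{00})-\ell(q_{10}+q_{01}).$$
Moving mass from the cells $10,01$ to the cells $11,00$ increases $\mathrm{OR}(p)$. A maximizer over $\mathcal P(q)$ therefore has the following form.

- (a) If $s\ge0$, then $p_{11}=uq_{11}$ and $p_{00}=uq_{00}$, and $p_{10},p_{01}$ are as unequal as their sum and limits permit.
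- (b) If $s\le0$, then $p_{10}=\ell q_{10}$ and $p_{01}=\ell q_{01}$, and $p_{11},p_{00}$ are as equal as their sum and limits permit.

Choose a positive table $q^\circ$ with $s=0$, $q_{10}>q_{01}$, $q_{00}>q_{11}$, and odds ratio $\theta\ell^2/u^2<\theta$. Such a table exists, because $s=0$ fixes only the sums $q_{11}+q_{00}$ and $q_{10}+q_{01}$, and unequal splits of these sums give every positive odds ratio.

Near $q^\circ$, case (a) gives $p_{10}=\ell q_{10}+s$, and case (b) gives $p_{00}=uq_{00}+s$. Put $z=\log\{u^2\mathrm{OR}(q)/(\ell^2\theta)\}$. Then $\log\{\overline{\mathrm{COR}}(q)/\theta\}=\min(x,y)$, where
$$x=z-\log\{1+s/(\ell q_{10})\},\qquad y=z+\log\{1+s/(uq_{00})\}.$$

On the simplex, $ds\neq0$. At $q^\circ$, moving mass between the cells $10$ and $01$ changes $z$ to first order and leaves $s$ fixed. Thus $dz$ and $ds$ are linearly independent there, and so are $dx$ and $dy$. The analytic implicit function theorem gives $q(x,y)$, with $\varsigma=-1$.

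In both cases, take $\kappa_0$ to be half the smallest entry of $q(0,0)$, and shrink the neighborhood as needed. ∎

The second lemma solves the boundary value problem. Up to a change of coordinates, sign and scale, the solution is the entropy of domino tilings (Cohn et al. 2001), whose Hessian determinant is known to be constant (Kenyon et al. 2006). We verify directly the properties that we need.

**Lemma A2.** For $w\in[-1,1]^2$, define
$$\varphi(w)=-\frac4{\pi^3}\int_{\pi w_1/2}^{\pi/2}\operatorname{arsinh}\{\tan t\,\cos(\pi w_2/2)\}\,dt.$$
Then $\varphi$ is continuous, vanishes on the boundary, and has $\varphi(0)=-\gamma$. In the interior it is smooth, with a positive definite Hessian of determinant $\pi^{-2}$. Its gradient is nonnegative on $[0,1)^2$.

*Proof.* Continuity follows from dominated convergence. The integrand is odd in $t$ and vanishes when $w_2=\pm1$, which gives the boundary values. Substituting $\tan t=\sinh v$ gives
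$$\int_0^{\pi/2}\operatorname{arsinh}(\tan t)\,dt=\int_0^\infty \frac{v\,dv}{\cosh v}=2G,$$
so $\varphi(0)=-\gamma$.

Write $a=\pi w_1/2$, $b=\pi w_2/2$ and $R=(1-\sin^2a\sin^2b)^{1/2}$. We have
$$\partial_b\operatorname{arsinh}(\tan a\cos b)=-\sin a\sin b/R=\partial_a\operatorname{arsinh}(\tan b\cos a).$$
Hence
$$\nabla\varphi=\frac2{\pi^2}\begin{pmatrix}\operatorname{arsinh}(\tan a\cos b)\\ \operatorname{arsinh}(\tan b\cos a)\end{pmatrix},\qquad \nabla^2\varphi=\frac1{\pi R}\begin{pmatrix}\cos b/\cos a&-\sin a\sin b\\-\sin a\sin b&\cos a/\cos b\end{pmatrix}.$$
The remaining claims follow from these formulas. ∎

## A2. Proof of Theorem 1

The Monge–Ampère measure of a convex function assigns to a Borel set the area of its image under the subdifferential. For a smooth function, its density is the Hessian determinant. We use two published results.

**Fact 1** (Passare and Rullgård 2004; see also Mikhalkin and Rullgård 2001, Section 3 and Corollary 2). For a nonzero polynomial $F$ in two variables, let $N(w)$ be the average of $\log|F|$ over the torus $\{|z_1|=e^{w_1},|z_2|=e^{w_2}\}$. Then $N$ is finite and convex. On the set of $w$ whose torus contains a zero of $F$, the Monge–Ampère measure of $N$ is at least $\pi^{-2}$ times Lebesgue measure.

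**Fact 2** (comparison principle; Gutiérrez 2001, Theorem 1.4.6). Let $N_1$ and $N_2$ be convex on a bounded convex open set and continuous on its closure. Suppose that the Monge–Ampère measure of $N_1$ dominates that of $N_2$, and that $N_1\le N_2$ on the boundary. Then $N_1\le N_2$ throughout.

**Lemma A3.** Let $L>1$. Let $F$ be holomorphic near the closed unit bidisc, real at real points, and bounded by $1$ in modulus on the bidisc. Suppose that
$$F(x,y)F(-x,y)F(x,-y)F(-x,-y)<0\quad\text{for all }x,y\in[e^{-L},1].\tag{A1}$$
Then
$$\log|F(e^{-L},e^{-L})|\le-\gamma\Big(\frac{L-1}{L+1}\Big)^2(L-\log L)^2.$$

*Proof.* The Taylor polynomials of $F$ have real coefficients and converge uniformly on the closed bidisc. Condition (A1) is a strict inequality on a compact set. After rescaling these polynomials by factors tending to one, it therefore suffices to treat a real polynomial $F$.

First, we show that every torus with radii $x,y\in[e^{-L},1]$ contains a zero. Suppose that one does not. Then the winding number $k$ of $z_1\mapsto F(z_1,z_2)$ along $|z_1|=x$ is the same for all $z_2$ with $|z_2|=y$. For $z_2=\pm y$, conjugation symmetry shows that the argument changes by $\pi k$ along the upper half circle. Thus $F(-x,y)/F(x,y)$ and $F(-x,-y)/F(x,-y)$ both have sign $(-1)^k$. This contradicts (A1).

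Second, we bound $N$. Because $\log|F|$ is subharmonic in each variable, $N$ is nondecreasing in each coordinate. Put $M=L-\log L$ and
$$\tilde N(w)=N(|w_1|-M,\ |w_2|-M),\qquad w\in[-M,M]^2.$$
This function is convex and nonpositive. By Fact 1 on each open quadrant, its Monge–Ampère measure is at least $\pi^{-2}$ times Lebesgue measure. Fact 2 and Lemma A2 give $\tilde N(w)\le M^2\varphi(w/M)$. At $w=0$, this reads $N(-M,-M)\le-\gamma M^2$.

Finally, apply the Poisson inequality for subharmonic functions in each variable, on discs of radius $e^{-M}$. At the point $e^{-L}=e^{-M}/L$, the Poisson kernel is at least $(L-1)/(L+1)$. Since $\log|F|\le0$, we obtain
$$\log|F(e^{-L},e^{-L})|\le\{(L-1)/(L+1)\}^2\,N(-M,-M).\qquad∎$$

*Proof of Theorem 1.* Take the family in Lemma A1, and let $q^\circ=q(0,0)$. Let $\mathbb E$ and $\|\cdot\|$ denote expectation and the $L^2$ norm for $m$ draws from $q^\circ$. Let $\Lambda_{x,y}$ be the likelihood ratio of $m$ draws from $q(x,y)$ against $m$ draws from $q^\circ$.

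**Step 1: moments of the likelihood ratio.** The ratio $\Lambda_{x,y}$ extends holomorphically to complex $(x,y)$ near zero. Write $e_j=q_j(x,y)/q_j^\circ-1$ for the four cells $j$. Then $\sum_jq^\circ_je_j=0$ and $e_j=O(|x|+|y|)$. Put $r=r_0/\sqrt m$, with $r_0$ a small constant. For complex $|x|,|y|\le r$,
$$\|\Lambda_{x,y}\|^2=\Big(1+\sum_jq_j^\circ|e_j|^2\Big)^m\le4.\tag{A2}$$
For real $|x|,|y|\le r$ and each fixed $k\geq1$,
$$\mathbb E\Lambda_{x,y}^{-k}=\Big\{\sum_jq_j^\circ(1+e_j)^{-k}\Big\}^m=\{1+O(r^2)\}^m\le C_k,\tag{A3}$$
where $C_k$ does not depend on $m$.

**Step 2: two close mixtures.** Put
$$L=\log(r/\varepsilon_K)=(\beta+\eta)\sqrt{\log K}+\log r_0.$$
Let $A=[\varepsilon_K,r]^2$, and let $B$ be the union of its three images under changes of sign of the coordinates. By Lemma A1 and (2), one of these two sets yields tables allowed by $H_1(\varepsilon_K)$. The other yields tables compatible with $\mathrm{COR}_{0c}=\theta$.

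The convex hulls of $\{\Lambda_{x,y}:(x,y)\in A\}$ and $\{\Lambda_{x,y}:(x,y)\in B\}$ are compact subsets of a finite-dimensional space. Let $\Lambda_A$ and $\Lambda_B$ be closest points of the two hulls, and put $d=\|\Lambda_A-\Lambda_B\|$. If $d=0$, the two mixtures coincide and the conclusion of Step 3 is immediate. Otherwise define
$$F(x,y)=d^{-1}\,\mathbb E\big[(\Lambda_A-\Lambda_B)\{\Lambda_{x,y}-(\Lambda_A+\Lambda_B)/2\}\big].$$
The closest-point property gives $F\ge d/2$ on $A$ and $F\le-d/2$ on $B$. By (A2), $|F|\le4$ on the bidisc of radius $r$. Lemma A3, applied to $F(rx,ry)/4$, yields
$$d\le\exp\{-(\gamma-o(1))L^2\}.\tag{A4}$$

**Step 3: passing to $K$ strata.** By Jensen's inequality and (A3), $\mathbb E\Lambda_A^{-k}\le C_k$. Let $\tau=d^{2/k}$. The quantity $(\sqrt{\Lambda_A}-\sqrt{\Lambda_B})^2$ is at most $(\Lambda_A-\Lambda_B)^2/\tau$ when $\Lambda_A\ge\tau$, and it is always at most $|\Lambda_A-\Lambda_B|$. The Cauchy–Schwarz and Markov inequalities give
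$$H^2:=\mathbb E(\sqrt{\Lambda_A}-\sqrt{\Lambda_B})^2\le d^2/\tau+d\sqrt{C_k\tau^k}=d^{2-2/k}+\sqrt{C_k}\,d^2.$$
Since $2\gamma\beta^2=1$, we can fix $k$ with $(2-2/k)\gamma(\beta+\eta)^2>1$. Then (A4) implies $KH^2\to0$.

Now draw the $K$ tables independently from the mixing distribution of $\Lambda_A$, or from that of $\Lambda_B$. The two resulting laws of the data differ in total variation by at most $\sqrt{KH^2}=o(1)$. One law is a mixture of models with common causal odds ratio $\theta$, and the other is a mixture of models in $H_1(\varepsilon_K)$. The average power under the latter is therefore at most $\alpha+o(1)$, which is eventually below $1-\alpha$.

When $\Gamma=\infty$, all the tables used have the same odds ratio by Lemma A1. This proves the last statement. ∎

## A3. Proof of Theorem 2

We need three lemmas. The first shows that the determinant $\pi^2$ is also the relevant threshold for the upper bound. The squared-modulus identity in its proof is of a kind familiar from the Zak transform in Gabor analysis.

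**Lemma A4.** Let $Q$ be a positive definite $2\times2$ matrix with $\det Q<\pi^2$, and put $g_Q(v)=\exp(-v^\top Qv/2)$. For every $\mu\in\mathbb R^2$, each of the four classes of $\mathbb Z^2$ modulo $2$ carries strictly less than half of the sum $\sum_{n\in\mathbb Z^2}g_Q(n-\mu)$.

*Proof.* By translating $\mu$, it suffices to treat the class with both coordinates odd. We must show that
$$D_Q(\mu)=\sum_{n\in\mathbb Z^2}(-1)^{n_1n_2}g_Q(n-\mu)>0.$$

Consider first the boundary case $\det Q=\pi^2$. Write $v^\top Qv=av_1^2+b(v_2+hv_1)^2$, so that $ab=\pi^2$. Poisson summation in $n_2$ gives
$$D_Q(\mu)=\sqrt{\frac{2\pi}b}\sum_{n_1,l}\exp\Big[-\frac a2\{(n_1-\mu_1)^2+(n_1-2l)^2\}+\mathrm i\pi(n_1-2l)\{\mu_2-h(n_1-\mu_1)\}\Big].$$
After the substitution $n_1=j+l$, the double sum factors:
$$D_Q(\mu)=\sqrt{\frac{2\pi}b}\,\Big|\sum_{j\in\mathbb Z}\exp\big[-a(j-\mu_1/2)^2+\mathrm i\pi\{(\mu_2+h\mu_1)j-hj^2\}\big]\Big|^2\ge0.$$
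This continuous function is not identically zero, because its integral over $[0,2]^2$ equals $2\int g_Q$.

Now let $\det Q<\pi^2$, and choose $t>1$ with $\det(tQ)=\pi^2$. Then $g_Q$ is the convolution of $g_{tQ}$ with a strictly positive Gaussian function. Hence $D_Q$ is the convolution of $D_{tQ}$ with the same function, and it is strictly positive. ∎

For a polynomial $P$, let $\|P\|_1$ be the sum of the absolute values of its coefficients.

**Lemma A5.** Fix $\gamma'>\gamma$. For all large $L$, there is a real polynomial $P$ of degree $O(L)$ with $\|P\|_1\le1$ such that, on $[-1,1]^2$,
$$P(x,y)\ge e^{-\gamma'L^2}\ \text{ if }\min(x,y)\ge Le^{-L},\qquad P(x,y)\le0\ \text{ if }\min(x,y)\le-Le^{-L}.$$

*Proof.* **Step 1: the weights.** Choose $\lambda\in(0,1)$ with $\lambda^{-3}\gamma+2(1-\lambda)<\gamma'$, and set
$$\Phi(w)=\lambda^{-3}\varphi(\lambda w)+(1-\lambda)(w_1+w_2).$$
By Lemma A2, $\Phi$ is smooth on a closed square $S$ that contains $[0,1]^2$ in its interior. Its Hessian is positive definite, with determinant $(\lambda\pi)^{-2}$. On $[0,1]^2$, its gradient lies in $[1-\lambda,A_0-1]^2$ for some constant $A_0$, and
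$$\Phi(1,1)-\Phi(w)\le\Phi(1,1)-\Phi(0,0)<\gamma'.\tag{A5}$$
Let $\psi(z)=\max_{w\in S}\{z\cdot w-\Phi(w)\}$. For integer vectors $n\in[0,A_0L]^2$ and for $w\in[0,1]^2$, define
$$a_n(w)=\exp\{L\,n\cdot w-L^2\psi(n/L)\},\qquad W(w)=\sum_na_n(w).$$
For $i,j\in\{0,1\}$, let $b_{ij}(w)$ be the fraction of $W(w)$ contributed by $n\equiv(i,j)$ modulo $2$.

**Step 2: no class carries half of the weight.** Put $z_w=\nabla\Phi(w)$ and $\mu=Lz_w$. The function $\psi$ is convex on $\mathbb R^2$ and smooth near the compact set $\nabla\Phi([0,1]^2)$. By Legendre duality, its gradient at $z_w$ is $w$. Its Hessian there is $Q_w=\{\nabla^2\Phi(w)\}^{-1}$, with determinant $\lambda^2\pi^2<\pi^2$. We can write
$$a_n(w)=\exp\{L^2\Phi(w)-E_{L,w}(n-\mu)\},$$
where
$$E_{L,w}(v)=L^2\{\psi(z_w+v/L)-\psi(z_w)-w\cdot v/L\}.$$

Taylor's theorem gives $E_{L,w}(v)\to v^\top Q_wv/2$, uniformly in $w$ and in bounded $v$. Moreover, $E_{L,w}$ is convex and vanishes at zero. For large $L$, it follows that $E_{L,w}(v)\ge c_0|v|$ for all $|v|\ge1$, with $c_0>0$ independent of $w$ and $L$. The index set contains every integer vector within distance $(1-\lambda)L$ of $\mu$.

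Consequently, the sum of $a_n(w)e^{-L^2\Phi(w)}$ over each class differs from the corresponding sum of $g_{Q_w}(n-\mu)$ by $o(1)$, uniformly in $w$. The Gaussian sums are positive, continuous in $(w,\mu)$, and periodic in $\mu$. By Lemma A4 and compactness, there is $\zeta>0$ such that, uniformly in $w$ for large $L$,
$$b_{ij}(w)\le\tfrac12-\zeta\ \text{ for all } i,j,\qquad \log W(w)=L^2\Phi(w)+O(1).\tag{A6}$$

**Step 3: the polynomial.** Let $\rho(x)=\{e^{-2L}+(1-e^{-2L})x^2\}^{1/2}$. Define $R_i(x)=\rho(x)^i$ for even $i$, and $R_i(x)=x\rho(x)^{i-1}$ for odd $i$. Each $R_i$ is a polynomial of degree $i$ with $\|R_i\|_1=1$. Let $\chi_n=-1$ if both coordinates of $n$ are even, and $\chi_n=1$ otherwise. Set
$$P(x,y)=\frac1{W(1,1)}\sum_n\chi_n\,a_n(1,1)\,R_{n_1}(x)R_{n_2}(y).$$
Its degree is at most $2A_0L$, and $\|P\|_1\le1$.

For $x,y\in[-1,1]$, put
$$w=\Big(1+\frac{\log\rho(x)}L,\ 1+\frac{\log\rho(y)}L\Big),\qquad \sigma=\frac x{\rho(x)},\quad\tau=\frac y{\rho(y)}.$$
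Then $w\in[0,1]^2$ and $\sigma,\tau\in[-1,1]$. Since $a_n(1,1)\rho(x)^{n_1}\rho(y)^{n_2}=a_n(w)$, we have
$$P(x,y)=\frac{W(w)}{W(1,1)}\,\{-b_{00}+\sigma b_{10}+\tau b_{01}+\sigma\tau b_{11}\}.$$

Hold the $b_{ij}$ fixed, and regard the expression in braces as a function of $(\sigma,\tau)$. At $(1,1)$, it equals $1-2b_{00}\ge2\zeta$. At the other three corners of $[-1,1]^2$, it equals $2b_{01}-1$, $2b_{10}-1$ and $2b_{11}-1$, each at most $-2\zeta$. It is affine in each variable, so it is at most $-2\zeta$ on the edges $\sigma=-1$ and $\tau=-1$. It is also 1-Lipschitz in each variable.

If $|x|\ge Le^{-L}$, then $|\sigma|\ge(1+L^{-2})^{-1/2}$, and the same holds for $y$ and $\tau$. For large $L$, the expression in braces is therefore at least $\zeta$ when $\min(x,y)\ge Le^{-L}$, and negative when $\min(x,y)\le-Le^{-L}$. Finally, (A5) and (A6) give $\zeta W(w)/W(1,1)\ge e^{-\gamma'L^2}$ for large $L$. ∎

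The third lemma turns polynomials into tests. For a finite array $x=(x_{ij})$, write $x^*=\max_i\min_jx_{ij}$.

**Lemma A6.** Let $f=(f_{ij})$ be an array of polynomials in $q$ of degree at most two, each with $\|f_{ij}\|_1\le1$. Let $0<t\le1/16$ and $d>0$. Let $P$ be a polynomial in $(x_{ij})$ with $\|P\|_1\le1$ and degree at most $D$, a positive integer. Suppose that, for arrays with entries in $[-1,1]$,
$$P(x)\le0\ \text{ if }x^*\le-t,\qquad P(x)\ge d\ \text{ if }x^*\ge t.$$
If $m\ge2D$ and $Kd^2\ge8\log(1/\alpha)$, then there is a test, with both error probabilities at most $\alpha$, of
$$f^*(q_c)\le0\ \text{ for all }c\qquad\text{against}\qquad f^*(q_c)\ge40\,t\sqrt{D/m}\ \text{ for all }c.$$

*Proof.* In each monomial of $f_{ij}$, replace the cell probabilities by cell indicators of distinct units. This gives an unbiased estimator of $f_{ij}(q)$ that uses two units and lies in $[-1,1]$. Random rounding turns it into a sign $\pm1$ with the same mean.

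Let $n$ be the largest odd integer not exceeding $m/(2D)$, so that $n\ge m/(6D)$. The majority of $n$ independent signs with mean $v$ has mean $M(v)$, where $M$ is odd and
$$M'(v)=n\binom{n-1}{(n-1)/2}2^{1-n}(1-v^2)^{(n-1)/2}.$$
Thus $M$ is increasing, and $M'(v)\ge\sqrt{n/2}\,e^{-1/2}\ge\sqrt n/4$ for $0\le v\le n^{-1/2}$.

Put $x_{ij}=\{M(f_{ij}(q))-2t\}/2$. Then $f_{ij}\le0$ implies $x_{ij}\le-t$, and $f_{ij}\ge16t/\sqrt n$ implies $x_{ij}\ge t$. Note that $16t/\sqrt n\le40t\sqrt{D/m}$.

Form $D$ disjoint blocks of $2n$ units in each stratum. Each block supplies an unbiased estimator in $[-1,1]$ of every $x_{ij}$. In each monomial of $P$, estimate the factors from different blocks. The resulting score $S_c$ lies in $[-1,1]$ and has mean $P(x)$. This mean is nonpositive under the null and at least $d$ under the alternative.

Reject when $\sum_cS_c\ge Kd/2$. By Hoeffding's inequality, each error probability is at most $\exp(-Kd^2/8)\le\alpha$. ∎

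*Proof of Theorem 2.* Theorem 1 gives the lower bound. For the upper bound, use the array with the single row $(f_1,f_2)/(1+2\theta)$ from (3). Under $H_0$, we have $\min(f_1,f_2)\le0$ in every stratum. Under $H_1(\varepsilon)$, formula (1) gives
$$\min(f_1,f_2)\ge(e^\varepsilon-1)q_{11}q_{00}\ge\kappa^2\varepsilon.\tag{A7}$$

Fix $\gamma'>\gamma$, and define $L>0$ by $Ke^{-2\gamma'L^2}=8\log(1/\alpha)$. Take the polynomial in Lemma A5, with $t=Le^{-L}$ and $d=e^{-\gamma'L^2}$. Its degree is $O(\sqrt{\log K})=o(m)$, so Lemma A6 applies for large $K$. It gives
$$\sqrt m\,\varepsilon^*(K,m)=O(L^{3/2}e^{-L}),\qquad L=(1+o(1))\sqrt{\log K/(2\gamma')}.$$
Letting $\gamma'$ decrease to $\gamma$ proves the theorem. ∎

## A4. Proof of Theorem 3

Theorem 1 gives the lower bound. For the upper bound, we put the hypotheses in the form required by Lemma A6 and then apply the construction of Beigel et al. (1995).

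**Step 1: the hypotheses.** On the closed simplex, define
$$h(q)=\min_{p\in\mathcal P(q)}(\theta p_{10}p_{01}-p_{11}p_{00}).$$
Under $H_0$, we have $h(q_c)\le0$. Under $H_1(\varepsilon)$, we have $h(q_c)\ge\ell^2\kappa^2\varepsilon$.

Moving mass from the cells $10,01$ to the cells $11,00$ never increases the objective. Rules (a) and (b) in the proof of Lemma A1 therefore describe a minimizer here too. These rules involve only comparisons between affine functions of $q$. Hence the simplex is covered by finitely many nonempty closed polytopes
$$\mathcal R_i=\{q:\ g_{ij}(q)\ge0,\ j=2,\dots,J\},\qquad i=1,\dots,I,$$
with $g_{ij}$ affine, on each of which $h$ equals a quadratic $h_i$. In particular, $h$ is continuous and Lipschitz.

Let $0<\nu\le1$. A table that violates each inequality of a fixed nonempty polytope by at most $\nu$ lies within distance $O(\nu)$ of that polytope (Hoffman 1952). Thus there is a constant $C_1$ such that $h_i(q)\le h(q)+C_1\nu$ whenever $g_{ij}(q)\ge-\nu$ for all $j\geq2$. Define
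$$f_{i1}=h_i-C_1\nu,\qquad f_{ij}=g_{ij}+\nu\quad(j\ge2).$$
Then $h(q)\le0$ implies $f^*(q)\le0$. Taking a polytope that contains $q$ shows that $h(q)\ge(C_1+1)\nu$ implies $f^*(q)\ge\nu$. Dividing the array by a constant that does not depend on $\nu$ makes every $\|f_{ij}\|_1\le1$.

**Step 2: the polynomial.** Fix an integer $k$ with $IJ4^{-k}\le1/4$, and put
$$A(x)=\prod_{j=0}^{\lceil L\rceil}(x+e^{-j})^{2k},\qquad B(x)=A(x)+A(-x),\qquad R(x)=A(x)/B(x).$$
We have $0\le R\le1$ and $B\ge A(0)=e^{-O(L^2)}$.

For $x\in[e^{-L},1]$, each ratio $|e^{-j}-x|/(e^{-j}+x)$ is at most one. For some $j$ we have $1\le xe^j\le e$, and that ratio is below $1/2$. Therefore $R(-x)=1-R(x)\le4^{-k}$.

It follows that
$$\prod_{i,j}B(x_{ij})\cdot\Big\{\sum_i\prod_jR(x_{ij})-\frac12\Big\}$$
is nonpositive when $x^*\le-e^{-L}$, and at least $e^{-O(L^2)}$ when $x^*\ge e^{-L}$. It is a polynomial of degree $O(L)$ and norm $e^{O(L)}$. After division by its norm, it meets the conditions on $P$ in Lemma A6, with $t=e^{-L}$ and $d=e^{-C_2L^2}$ for a constant $C_2$.

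Choose $L$ so that $Kd^2=8\log(1/\alpha)$, and take $\nu$ to be a large constant multiple of $e^{-L}\sqrt{L/m}$. Lemma A6 gives $\sqrt m\,\varepsilon^*(K,m)=O(\sqrt L\,e^{-L})$. The theorem holds with any $\beta'\in(0,(2C_2)^{-1/2})$. ∎

## A5. Proof of Proposition 1

(i) Under either condition, we know in each stratum which of $f_1$ and $f_2$ equals their minimum. Each of the $K\lfloor m/2\rfloor$ disjoint pairs of units gives a bounded unbiased estimator of this minimum. Its mean is nonpositive under $H_0$, and at least $\kappa^2\varepsilon$ under $H_1(\varepsilon)$ by (A7). Hoeffding's inequality for the sum proves the claim.

(ii) By Lemma A1 and (2), one of the tables $q(\varepsilon,\varepsilon)$ and $q(-\varepsilon,-\varepsilon)$ is compatible with $H_0$, and the other is allowed by $H_1(\varepsilon)$. Let $\mathbb P_0$ and $\mathbb P_1$ be the corresponding laws of one stratum, with likelihood ratio $\Lambda$.

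The likelihood ratio of one unit is $1+V$, where $\mathbb E_0V=0$ and $|V|=O(\varepsilon)$. Hoeffding's lemma gives $\mathbb E_0\Lambda^k\le(\mathbb E_0e^{kV})^m\le\exp(C_3k^2m\varepsilon^2)$ for all $k\geq1$.

Write $\alpha_K=1-(1-\alpha)^{1/K}$. By Hölder's inequality, each separate test rejects under $\mathbb P_1$ with probability at most
$$\alpha_K^{1-1/k}\exp(C_3km\varepsilon^2).$$
Since $m\varepsilon^2\log K\to0$, we can choose $k$ with $k/\log K\to\infty$ and $km\varepsilon^2\to0$. The bound is then $(1+o(1))\alpha_K$. By independence across strata, the power is at most $\alpha+o(1)$. ∎
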